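\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Binarization in Mean-Field Oscillator Ising Machines:\\ A Short Proof by Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oscillator Ising machine encodes spins as the phases $0$ and $\pi$, so its output can be read directly when all oscillators settle at these two values. Venkatakrishnan, Emerick, Bamieh, and Bullo showed that in the mean-field model with constant coupling, only such binarized fixed points can be stable, except at one value of the coupling. We give a short, self-contained proof of their theorem. A count of sign changes leaves at most two clusters. Once the common rotation of two clusters is chosen optimally, their energy is a concave function of the cosine of their separation, and this rules out every intermediate separation apart from one family with equal masses. We also recover the sharp stability thresholds of the binarized states from four explicit eigenspaces, and we determine which members of the exceptional family are directional local minima.
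\end{abstract}

\section{Introduction}

Many hard combinatorial problems can be written as the minimization of an Ising energy $\frac12\sum_{i,j}A_{ij}\sigma_i\sigma_j$ over spins $\sigma\in\{\pm1\}^N$, where $A$ is a real symmetric matrix \cite{Lucas}. An oscillator Ising machine (OIM) \cite{WR} replaces each spin by a phase $\theta_i\in\T=\R/2\pi\mathbb{Z}$ and performs gradient descent on
\begin{equation}\label{finite_energy}
\frac12\sum_{i,j}A_{ij}\cos(\theta_i-\theta_j)-\frac{K_s}{2}\sum_i\cos(2\theta_i),\qquad K_s>0 .
\end{equation}
A state is \emph{binarized} if all of its phases lie in $\{0,\pi\}$, in which case $\sigma_i=\cos\theta_i$ is a spin configuration. The second sum favors these states, but the descent may still stop elsewhere. One would like to know when this can happen.

For finite networks, Erementchouk, Shukla, and Mazumder \cite{ESM} connect \eqref{finite_energy} with the rank-two relaxation of MaxCut \cite{BMZ}, whose objective is linear in the quantities $\cos(\theta_i-\theta_j)$. The stability of a given binarized state is governed by the spectrum of a signed Laplacian \cite{ESM,AMPM}. For globally coupled oscillators, cluster states have been studied since \cite{GHSS,Okuda}, and it is standard to separate perturbations within a cluster from those which move clusters rigidly.

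The closest earlier work is that of Venkatakrishnan, Emerick, Bamieh, and Bullo \cite{VEBB} on the mean-field limit with constant coupling $K$. They prove that only binarized fixed points can be stable when $K/K_s\ne-2$, and they find the stability thresholds of these states \cite[Theorems 5.2 and 5.3]{VEBB}. Their proof, the only one known to us, first reduces to two clusters by intersecting conics and testing perturbations. It then places the clusters in opposite half circles, factors their equilibrium equations, and uses those equations to evaluate a Jacobian determinant. The thresholds come from a three-case analysis which ends in a constrained minimization.

Both theorems are due to \cite{VEBB}. Our contribution is a simpler proof, in the following steps.
\begin{enumerate}
\item We reduce to two clusters (Section \ref{sec:equilibria}) by counting the sign changes of one trigonometric polynomial. The test perturbation is the one used in \cite{VEBB}. The count needs no conics, and it covers degenerate zeros along with simple ones.
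\item We settle the two-cluster case (Section \ref{sec:binarization}) by concavity, which is the main new step. If $u$ is the cosine of the separation, then the optimally rotated energy is an affine function of $u$ minus a positive multiple of $\sqrt{a+bu^2}$. We neither locate the clusters nor compute a determinant.
\item We read off the thresholds (Section \ref{sec:thresholds}) from the standard decomposition into cluster modes. We also decide the case $K/K_s=-2$ (Section \ref{sec:exception}), where \cite{VEBB} reports apparent neutral stability.
\end{enumerate}
Sections \ref{sec:model} and \ref{sec:gradient} set up the model, and Section \ref{sec:conclusion} discusses the scope of the argument. No result of \cite{VEBB} is assumed.

\section{Mean-Field Model and Problem Description}\label{sec:model}

We use the Lagrangian model of \cite{VEBB}, with constants $K\in\R$ and $K_s>0$. A state is a measurable \emph{phase function} $\theta:[0,1]\to\T$, defined up to null sets. Its energy is
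\begin{equation}\label{energy}
\begin{aligned}
E(\theta)&=\frac K2\iint\cos\big(\theta(x)-\theta(y)\big)\dd x\dd y-\frac{K_s}{2}\int\cos\big(2\theta(x)\big)\dd x\\
&=\frac K2|z_1|^2-\frac{K_s}{2}\re z_2 ,
\end{aligned}
\end{equation}
where $z_k:=\int e^{ik\theta(x)}\dd x$ are the order parameters. Integrals are over $[0,1]$, and $\|\cdot\|$ is the $L^2$ norm. Every oscillator descends a common potential:
\begin{equation}\label{dynamics}
\partial_t\theta(x)=-U_\theta'(\theta(x)),\qquad
U_\theta(\phi):=K\int\cos\big(\phi-\theta(y)\big)\dd y-\frac{K_s}{2}\cos(2\phi).
\end{equation}
We write $U$ for $U_\theta$ when the state is understood. Thus $\theta$ is a \emph{fixed point} if $U'(\theta(x))=0$ for almost every $x$. We say that $\theta$ has a \emph{cluster} of \emph{mass} $m>0$ at $\zeta\in\T$ if the set $\{\theta=\zeta\}$ has measure $m$. Clusters are the atoms of the distribution of $\theta$, so our conclusions translate directly to the Eulerian description by phase densities.

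The relevant notion of stability is that of \cite[Definition 3.6]{VEBB}.

\begin{definition}
A state $\theta$ is a \emph{directional local minimum} if, for each real $p\in L^2$, we have $E(\theta+hp)\ge E(\theta)$ whenever $|h|$ is small enough (depending on $p$). It is a \emph{strong} directional local minimum if the right side can be replaced by $E(\theta)+\alpha h^2\|p\|^2$, with one $\alpha>0$ serving for all $p$.
\end{definition}

The energy does not increase along \eqref{dynamics}, so every asymptotically stable fixed point is a directional local minimum. This leads to the problem we address.

\begin{problem}\label{problem}
For each value of $K/K_s$, determine which fixed points of \eqref{dynamics} can be directional local minima.
\end{problem}

\section{Second-Order Conditions and Limiting Behavior}\label{sec:gradient}

The only analytic tool we need is Taylor's formula along a line.

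\begin{proposition}\label{taylor_prop}
If $\theta$ is a fixed point and $p\in L^2$, then $E(\theta+hp)=E(\theta)+\frac12h^2Q(p)+o(h^2)$, where
\begin{equation}\label{Q}
Q(p):=\int U''(\theta(x))\,p(x)^2\dd x+K\left|\int p(x)e^{i\theta(x)}\dd x\right|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Differentiate \eqref{energy} twice; the details are in Appendix \ref{app:taylor}.
\end{proof}

Hence $Q\ge0$ at every directional local minimum. Conversely, if $Q(p)\ge\lambda\|p\|^2$ for some $\lambda>0$ and all $p$, then $\theta$ is a strong directional local minimum, with $\alpha=\lambda/4$.

The next fact, from \cite[Section 3.4]{VEBB}, links fixed points to the long-time dynamics. We include it to complete the classification, but it is not used in the sections that follow.

\begin{proposition}\label{limit_prop}
As $t\to\infty$, the $L^2$ accumulation points of any trajectory of \eqref{dynamics} form a nonempty, compact, connected set of fixed points, all of the same energy.
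\end{proposition}

\begin{proof}
The argument of \cite{VEBB} is given in condensed form in Appendix \ref{app:limit}.
\end{proof}

\section{Clustering of Equilibria}\label{sec:equilibria}

Since $K_s>0$, the potential $U$ is a trigonometric polynomial of degree exactly two. So are $U'$ and $U''+\delta$, for any constant $\delta$. Such a polynomial has at most four zeros on $\T$, because it equals $e^{-2i\phi}$ times a quartic in $e^{i\phi}$. In magnetism $U$ is known as the Stoner--Wohlfarth energy \cite{SW}, and the count below is a version of the classical fact that it has at most two wells.

\begin{lemma}\label{cluster_lem}
Every fixed point consists of at most four clusters. If $Q\ge0$, then $U''\ge0$ at each cluster, and there are at most two clusters.
\end{lemma}

\begin{proof}
A fixed point takes its values among the zeros of $U'$, which proves the first claim. Suppose that $Q\ge0$, and let $p$ be the indicator of a subset of measure $\varepsilon$ of the cluster at $\zeta$. Then $Q(p)=\varepsilon U''(\zeta)+K\varepsilon^2$, and letting $\varepsilon\to0$ gives $U''(\zeta)\ge0$.

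Three clusters would cut $\T$ into three arcs. Over each arc $U''$ has integral zero, and so takes a negative value. For small $\delta>0$, the polynomial $U''+\delta$ would then be positive at the three clusters and negative somewhere in each arc. It would have six zeros, which is impossible.
\end{proof}

\section{Stability of Equilibria}\label{sec:stability}

Lemma \ref{cluster_lem} reduces Problem \ref{problem} to a question about two angles. We first show that these angles must be $0$ or $\pi$, up to one exception, and then examine the states that remain.

\subsection{Binarization}\label{sec:binarization}

\begin{theorem}[{\cite[Theorem 5.2]{VEBB}}]\label{main_thm}
Let $\theta$ be a fixed point which is a directional local minimum, or more generally one with $Q\ge0$. Then $\theta$ is binarized, unless $K/K_s=-2$ and $\theta$ consists of two clusters of mass $1/2$ at $\zeta$ and $\pi-\zeta$, where $0<|\zeta|\le\pi/4$.
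\end{theorem}

\begin{proof}
The rotation $\theta\mapsto\theta+h$ preserves $|z_1|$ and multiplies $z_2$ by $e^{2ih}$. By \eqref{energy}, the first two derivatives of $E(\theta+h)$ at $h=0$ are $K_s\im z_2$ and $2K_s\re z_2$. Therefore
\begin{equation}\label{z2}
z_2\text{ is real and nonnegative.}
\end{equation}
If $\theta$ has one cluster, or two antipodal clusters, then $e^{2i\theta}$ is constant. By \eqref{z2} this constant is $1$, so $\theta$ is binarized.

Otherwise, by Lemma \ref{cluster_lem}, $\theta$ has exactly two clusters $\theta_1,\theta_2$, of masses $(1\pm\mu)/2$ with $|\mu|<1$, and $d:=\theta_1-\theta_2$ satisfies $\sin d\ne0$. Let the two clusters move with their masses fixed. Then $s:=\theta_1+\theta_2$ and $u:=\cos d$ are smooth local coordinates, and
\begin{equation}\label{two_cluster}
|z_1|^2=\frac{1+\mu^2}{2}+\frac{1-\mu^2}{2}\,u,\qquad z_2=e^{is}(\cos d+i\mu\sin d).
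\end{equation}
At the given state, $E$ has zero gradient and positive semidefinite Hessian in $(\theta_1,\theta_2)$. By the chain rule the same holds in $(s,u)$, and $E$ has nonnegative second derivative there along every smooth curve.

\emph{Unequal masses.} If $\mu\ne0$, then $z_2\ne0$. By \eqref{z2}, we can vary $u$ while adjusting $s$ smoothly so that $z_2$ stays positive. Along this curve $\re z_2=|z_2|$, and so
\begin{equation}\label{concave}
E=\text{const}+\frac{K(1-\mu^2)}{4}\,u-\frac{K_s}{2}\sqrt{\mu^2+(1-\mu^2)u^2}.
\end{equation}
The square root has second derivative $\mu^2(1-\mu^2)/|z_2|^3>0$. Thus $E$ has negative second derivative along the curve, a contradiction.

\emph{Equal masses.} If $\mu=0$, then \eqref{two_cluster} gives
\begin{equation}\label{product}
E=\frac K4+\frac u4\,(K-2K_s\cos s).
\end{equation}
From $\partial_uE=0$ we get $K=2K_s\cos s$. Since $\partial_u^2E=0$, semidefiniteness forces $\partial_s\partial_uE=0$, that is, $\sin s=0$. If $\cos s=1$, then $K=2K_s$ and $\cos2\theta_1=u$, so that
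\[
U''(\theta_1)=2K_s\cos2\theta_1-\tfrac K2(1+u)=K_s(u-1)<0,
\]
contrary to Lemma \ref{cluster_lem}. Hence $\cos s=-1$, which means that $K=-2K_s$ and $\theta_2=\pi-\theta_1$. Finally, $\cos2\theta_1=z_2\ge0$ places one of the two clusters in $[-\pi/4,\pi/4]$, and it is not at $0$ because $\sin d\ne0$.
\end{proof}

\subsection{Thresholds for Binarized States}\label{sec:thresholds}

Every binarized state is a fixed point, because all the sines in $U'(\theta)$ vanish. At such a state $Q$ can be diagonalized by inspection.

\begin{theorem}[{\cite[Theorem 5.3]{VEBB}}]\label{threshold_thm}
Let $\theta$ have mass $m$ at $0$ and mass $1-m$ at $\pi$. If $\theta$ is a directional local minimum, then
\begin{itemize}
\item $K/K_s\le2$, when $m\in\{0,1\}$;
\item $-2\le K/K_s$, when $m=1/2$;
\item $-2\le K/K_s\le2/|2m-1|$, for all other $m$.
\end{itemize}
Conversely, if the applicable inequalities are strict, then $\theta$ is a strong directional local minimum.
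\end{theorem}

\begin{proof}
Put $c:=\cos\theta\in\{\pm1\}$ and $\mu:=\int c=2m-1$. By \eqref{Q}, $Q(p)=\langle p,Hp\rangle$ with
\[
Hp=(2K_s-K\mu c)\,p+Kc\int cp .
\]
The space $L^2$ is the orthogonal sum of the following four subspaces. Substituting, and using $c^2=1$, shows that $H$ acts on each as the indicated scalar.
\[
\begin{array}{l|l}
\text{subspace}&\text{eigenvalue}\\ \hline
\text{constants}&2K_s\\
\text{multiples of }c-\mu&2K_s+K\\
\text{mean-zero functions supported on }\{c=1\}&2K_s-K\mu\\
\text{mean-zero functions supported on }\{c=-1\}&2K_s+K\mu
\end{array}
\]
If $0<m<1$, all four subspaces are nonzero. The least eigenvalue is then $2K_s+K$ for $K\le0$, and $2K_s-K|\mu|$ for $K\ge0$. If $m\in\{0,1\}$, the only eigenvalues are $2K_s$ and $2K_s-K$. So the stated inequalities say exactly that the least eigenvalue is nonnegative, and their strict forms say that it is positive. Proposition \ref{taylor_prop} gives both conclusions.
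\end{proof}

\subsection{The Exceptional Family}\label{sec:exception}

Formula \eqref{product} also helps to show that the exception in Theorem \ref{main_thm} cannot be removed.

\begin{proposition}\label{exception_prop}
Let $K/K_s=-2$, and let $\theta$ have clusters of mass $1/2$ at $\zeta$ and $\pi-\zeta$, where $0<|\zeta|\le\pi/4$. Then $\theta$ is a fixed point with $Q\ge0$. It is a directional local minimum if and only if $|\zeta|<\pi/4$, and it is never a strong one.
\end{proposition}

\begin{proof}
The computation is given in Appendix \ref{app:exception}.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

We have derived the binarization theorem of \cite{VEBB} from two facts. The potential $U$ has room for only two stable clusters, and the optimally rotated energy \eqref{concave} of two clusters is concave in the cosine of their separation. The coupling $K$ appears only in the affine part of \eqref{concave}. This explains why non-binarized states with unequal masses are unstable for every sign and strength of the coupling. The exceptional family occurs at equal masses, where the concavity stops being strict.

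The proof of Theorem \ref{main_thm} uses the continuum of oscillators only once, to let $\varepsilon\to0$ in Lemma \ref{cluster_lem}. For $K\le0$, the single value $\varepsilon=1/N$ already gives $U''(\zeta)\ge0$. The theorem therefore also holds for the finite energy \eqref{finite_energy} with $A_{ij}=K/N\le0$, for every $N$. For $K>0$ the same test gives only $U''(\zeta)\ge-K/N$, and we make no claim about finite networks in that case. Like \cite{VEBB}, we rely on constant coupling, which is what gives all oscillators the same potential. We also do not address whether each mean-field trajectory converges to a single fixed point.

\appendix

\section{Proof of Proposition \ref{taylor_prop}}\label{app:taylor}

Since $|p|$ and $p^2$ are integrable, dominated convergence shows that $h\mapsto z_k(\theta+hp)$ is twice continuously differentiable. Its derivatives at $h=0$ are $z_k'=ik\int pe^{ik\theta}$ and $z_k''=-k^2\int p^2e^{ik\theta}$. We have $U(\phi)=K\re(\bar z_1e^{i\phi})-\frac{K_s}2\re e^{2i\phi}$, so by \eqref{energy} the derivatives of $E(\theta+hp)$ at $h=0$ are
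\begin{align*}
E'&=K\re(\bar z_1z_1')-\tfrac{K_s}2\re z_2'=\int U'(\theta)\,p,\\
E''&=K\re(\bar z_1z_1'')-\tfrac{K_s}2\re z_2''+K|z_1'|^2=Q(p).
\end{align*}
The first vanishes at a fixed point, and Taylor's formula applies. \qed

\section{Proof of Proposition \ref{limit_prop}}\label{app:limit}

The map $F(\theta):=-U_\theta'(\theta)$ is bounded and Lipschitz for the $L^2$ distance, so trajectories exist for all time. We have $\theta(t)=\Phi_t\circ\theta(0)$, where $\Phi_t$ is the flow on $\T$ of the time-dependent field $-U'_{\theta(t)}$. Each $\Phi_t$ has an increasing lift which maps $[0,2\pi]$ into $[0,4\pi]$. Helly's selection theorem states that a uniformly bounded sequence of increasing functions on an interval has a pointwise convergent subsequence. Together with dominated convergence, it shows that the trajectory has compact closure. The accumulation set is the nested intersection of the closures of the tails of the trajectory, so it is nonempty, compact, and connected.

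Differentiating as in Appendix \ref{app:taylor} gives $\frac{\mathrm d}{\mathrm dt}E(\theta(t))=-\|F(\theta(t))\|^2$. Since $E$ is bounded, $E(\theta(t))$ converges and $\|F(\theta(t))\|^2$ is integrable in $t$. The latter function is also Lipschitz in $t$, so it tends to zero. By continuity of $F$ and $E$, every accumulation point is a fixed point with energy $\lim_{t\to\infty}E(\theta(t))$. \qed

\section{Proof of Proposition \ref{exception_prop}}\label{app:exception}

Here $z_1=i\sin\zeta$, so $U(\phi)=K_s(\sin\phi-\sin\zeta)^2+\text{const}$. At both clusters $U'=0$ and $U''=2K_s\cos^2\zeta$. Let $w$ equal $1$ on the cluster at $\zeta$ and $-1$ on the other, so that $e^{i\theta}=w\cos\zeta+i\sin\zeta$. Write $p=a+bw+q$, with $a,b\in\R$ and $q$ orthogonal to $1$ and $w$. Then \eqref{Q} becomes
\[
Q(p)=2K_s\big(a^2\cos2\zeta+\|q\|^2\cos^2\zeta\big)\ge0 .
\]
Moving in the direction $w$ preserves $s=\pi$, and so by \eqref{product} it leaves $E$ constant. Thus $\theta$ is not a strong directional local minimum. If $|\zeta|<\pi/4$, then $Q(p)>0$ whenever $p$ is not a multiple of $w$, so $\theta$ is a directional local minimum. If $|\zeta|=\pi/4$, then $\cos d=0$. By \eqref{product}, moving one cluster by $h$ then changes $E$ by $\pm\frac{K_s}{2}(1-\cos h)\sin h$, which takes both signs arbitrarily near $h=0$. \qed

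\begin{thebibliography}{9}

\bibitem{Lucas}
A.~Lucas.
Ising formulations of many NP problems.
\emph{Frontiers in Physics}, 2:5, 2014.

\bibitem{WR}
T.~Wang and J.~Roychowdhury.
OIM: Oscillator-based Ising machines for solving combinatorial optimisation problems.
In \emph{Unconventional Computation and Natural Computation}, volume 11493 of \emph{Lecture Notes in Computer Science}, pages 232--256. Springer, 2019.

\bibitem{ESM}
M.~Erementchouk, A.~Shukla, and P.~Mazumder.
On computational capabilities of Ising machines based on nonlinear oscillators.
arXiv:2105.07591, 2021.

\bibitem{BMZ}
S.~Burer, R.~D.~C. Monteiro, and Y.~Zhang.
Rank-two relaxation heuristics for MAX-CUT and other binary quadratic programs.
\emph{SIAM Journal on Optimization}, 12(2):503--521, 2002.

\bibitem{AMPM}
A.~Allibhoy, A.~N. Montanari, F.~Pasqualetti, and A.~E. Motter.
Global optimization through heterogeneous oscillator Ising machines.
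In \emph{IEEE 64th Conference on Decision and Control}, pages 998--1005, 2025.

\bibitem{GHSS}
D.~Golomb, D.~Hansel, B.~Shraiman, and H.~Sompolinsky.
Clustering in globally coupled phase oscillators.
\emph{Physical Review A}, 45:3516--3530, 1992.

\bibitem{Okuda}
K.~Okuda.
Variety and generality of clustering in globally coupled oscillators.
\emph{Physica D}, 63:424--436, 1993.

\bibitem{VEBB}
A.~R. Venkatakrishnan, M.~Emerick, B.~Bamieh, and F.~Bullo.
Mean-field oscillator Ising machines: Gradient flows and classification of limit solutions.
arXiv:2608.16025, 2026.

\bibitem{SW}
E.~C. Stoner and E.~P. Wohlfarth.
A mechanism of magnetic hysteresis in heterogeneous alloys.
\emph{Philosophical Transactions of the Royal Society of London, Series A}, 240:599--642, 1948.

\end{thebibliography}

\end{document}
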